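# The Implicit Bias of Newton's Method for Linear Classification with the Squared Hinge Loss Is PSPACE-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

When many classifiers fit the training data, the optimization algorithm decides which one is returned. For several first-order methods this implicit bias is described by a convex program, such as margin maximization. No such description is known for Newton's method on the squared hinge loss, a standard algorithm for training linear support vector machines. We prove that no efficiently solvable description exists unless P = PSPACE. On linearly separable data, from zero initialization, and with either exact or backtracking line search, it is PSPACE-hard to decide which label the returned classifier gives to a test point. With ridge regularization, it is PSPACE-hard to decide whether a given example ever re-enters the active set. The proof constructs one convex loss on which the active sets of Newton's method store and update the configuration of a Turing machine.

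## 1 Introduction

The squared hinge loss is a common objective for linear classification and ranking. If the training data are separable, then it has many minimizers, and they disagree on test points. The selection made by the training algorithm is called its implicit bias, and describing it is a central goal of learning theory (Gunasekar et al., 2018). The best known descriptions let one compute the result without running the algorithm. For example, gradient descent on least squares from zero finds the minimum norm solution, and on the logistic loss it converges to the maximum margin direction (Soudry et al., 2018).

The squared hinge loss is convex and piecewise quadratic, and it has been minimized by Newton's method since Han (1980). Each iteration solves one least squares problem, so a similarly simple description might be expected. This paper shows that predicting the output is instead as hard as any computation in polynomial space.

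The main idea is that the Newton target depends only on the set of active examples, so this set can serve as memory. We arrange that full steps alternate with runs of very short steps. The full steps evaluate logical gates, and the short steps store the results. A clock built from polynomially many examples keeps this going for exponentially many rounds, while the loss decreases at every iteration.

### 1.1 Contributions and organization

Our main result is that predicting the classifier returned by Newton's method is PSPACE-hard (Theorem 2). Section 2 defines the algorithm, a PSPACE-hard Boolean recurrence, and a piecewise quadratic function that encodes it. Section 3 proves that Newton's method on this function evaluates the recurrence. Section 4 converts the function into a separable data set, and also treats the regularized and all pairs losses. Section 5 discusses the scope of the results.

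### 1.2 Related work

**Newton's method for the squared hinge loss.** Han (1980) gave a finitely terminating method for solving linear inequalities in the least squares sense, using minimum norm steps and exact line search; see also Bramley and Winnicka (1996). For regularized classification, Mangasarian (2002) proved finite termination with backtracking, and Keerthi and DeCoste (2005) with exact line search. Chapelle and Keerthi (2010) applied Newton's method to ranking.

**Limits of implicit regularization.** Gunasekar et al. (2018) gave examples in which the bias depends on the step size. Dauber et al. (2020) and Vardi and Shamir (2021) ruled out broad classes of regularizers for gradient methods. Our obstruction is computational, so it also applies to regularizers that depend on the entire training set.

**Long paths.** Klee and Minty (1972) showed that the simplex method can take exponentially many steps. Similar bounds hold for regularization paths (Gärtner et al., 2012; Mairal and Yu, 2012) and for active set methods in convex maximization (Bach et al., 2025). Our clock uses the folding inequalities of Ben-Tal and Nemirovski (2001) and Kaibel and Pashkovich (2011).

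**Algorithms that simulate computation.** PSPACE-hardness is known for the simplex method (Adler et al., 2014; Fearnley and Savani, 2015) and for k-means (Roughgarden and Wang, 2016). We take from the simplex results the plan of iterating a circuit under the control of an exponential clock. The closest result in learning theory is due to Chatziafratis et al. (2019). They showed that online gradient descent for support vector machines can simulate polynomial space, with the program supplied by the order of the examples.

| Paper | Algorithm | One fixed convex objective | Result |
|---|---|---|---|
| Han (1980); Mangasarian (2002) | Newton | Yes | Finite termination |
| Gärtner et al. (2012) | Path following | No | Exponential length |
| Fearnley and Savani (2015) | Simplex | Yes, with constraints | Output is PSPACE-complete |
| Chatziafratis et al. (2019) | Online gradient descent | No | Iterates are PSPACE-hard |
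| This work | Newton | Yes | Output is PSPACE-hard |

Table 1: The most closely related results.

**Novelty with respect to previous work.** Our reduction controls neither the order of the examples, nor the initial point, nor the step size rule. To our knowledge it gives the first PSPACE-hardness result for the implicit bias of a full batch descent method on a convex training loss.

## 2 Models and Definitions

### 2.1 Squared hinge loss and Newton's method

Given features $x_i$ and labels $y_i\in\{-1,1\}$, let $z_i=y_ix_i$ and
$$f(w)=\frac\lambda2\|w\|^2+\frac12\sum_i(1-z_i\cdot w)_+^2 .$$
We call $z_i\cdot w$ the *margin* of example $i$. The example is *active* if its margin is below 1, and $w$ *separates* the data if all margins are positive. For a set $I$ of examples let
$$q_I(w)=\frac\lambda2\|w\|^2+\frac12\sum_{i\in I}(1-z_i\cdot w)^2 ,$$
with Hessian $H_I$. At a point with active set $I$, the functions $f$ and $q_I$ have the same value and gradient.

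**Algorithm 1: Newton's method**

1. Set $w\gets0$. Repeat lines 2–4 while $\nabla f(w)\ne0$.
2. Let $I$ be the active set at $w$.
3. Let the *target* $\bar w$ be the minimizer of $q_I$ nearest to $w$, and set $d\gets\bar w-w$.
4. Choose $t$ by line search, and set $w\gets w+td$.

*Exact* line search takes the smallest minimizer of $f(w+td)$ over $t\ge0$. *Backtracking* takes the largest $t\in\{1,\frac12,\frac14,\dots\}$ with $f(w+td)\le f(w)+\gamma t\nabla f(w)\cdot d$, for a fixed $\gamma\in(0,\frac12]$. We use three standard facts.

* **(N1)** The loss decreases, and the step sizes are bounded below by a positive number depending only on the data. Indeed $d$ lies in the range of $H_I$, so $-\nabla f\cdot d=d^\top H_Id$ is at least a constant times $\|d\|^2$, and $\nabla f$ is Lipschitz.
* **(N2)** If no example outside $I$ is active at $\bar w$, then backtracking takes $t=1$. This is because $f(\bar w)\le q_I(\bar w)=f(w)+\frac12\nabla f(w)\cdot d$.
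* **(N3)** If $\lambda=0$ and the data are separable, then $f$ tends to zero, so the iterates eventually separate the data. Each step lowers $f$ by at least a constant times $\|\nabla f\|^2$. The inner product of $\nabla f$ with a separator shows that this is at least a constant times $f$.

### 2.2 A hard recurrence

An instance consists of an odd integer $m\ge5$, sets $D_v\subseteq\{1,\dots,(m-1)/2\}$ for $v\in\mathbb Z_m$, and an integer $N\ge1$ written in binary. Let $\beta_h=0$ for $h\le0$, and
$$\beta_h=\operatorname{NOR}\,(\beta_{h-j}: j\in D_{h\bmod m})\qquad(h\ge1),\tag{1}$$
where the empty NOR is 1. The task is to compute $\beta_N$.

This task is PSPACE-hard. Encode the configurations of a polynomial space machine so that the initial one is all zeros and the halting ones are fixed. Take a NOR circuit with an odd number $n_0$ of gates that computes the next configuration, and whose last gate tests acceptance. List the gates in topological order, round after round, wiring each round's inputs to the previous round's outputs. Every wire then reaches back fewer than $2n_0$ positions. Take $m=5n_0$, and let $N$ be $n_0$ times an upper bound on the running time.

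We call the elements of $\mathbb Z_m$ *cells*, and join $v$ to $v-j$ by an undirected edge for each $j\in D_v$.

### 2.3 A piecewise quadratic encoding

**Parameters.** Let $n$ be the least integer with $2^n\ge8(N+m)$, and put
$$A=m2^{n+7},\quad K=32m,\quad c=(20mn)^{-2},\quad \Delta=\frac{c}{60Kn},\quad C_k=2(k+1)A,$$
$$T=A^{C},\quad \kappa=T^{-4n-6},\quad M=T^{4n+10},\quad \tau^\star=2N+m,\quad v^\star=N\bmod m .$$
Here $C$ is a sufficiently large absolute integer. The notation $O(X)$ hides a factor bounded by a fixed power of $A$, independent of $C$ and of the iteration. In particular, $O(1/T)$ is much smaller than $\Delta$.

**Clock.** There is a *chain* $\ell=v$ for each cell, and one more chain $\ell=*$. Chain $v$ has spacing $m_v=m$ and center $\omega_v=2h+m$, where $h\equiv v \pmod m$ and $N\le h<N+m$. Chain $*$ has $m_*=1$ and $\omega_*=\tau^\star+1+\Delta$. Let $\delta_{\ell,k}=m_\ell2^{n-1-k}$ for $1\le k<n$, let $\delta_{\ell,n}=0$, and define
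$$G_{\ell,0}(a)=a-\omega_\ell,\qquad G_{\ell,k}(a)=|G_{\ell,k-1}(a)|-\delta_{\ell,k}.$$
We consider times $0\le a\le\tau^\star+1$. There $a$, $\delta_{\ell,k}$ and $|G_{\ell,k}(a)|$ are at most $A/4$.

For $1\le k<n$, the function $G_{\ell,k}$ vanishes exactly when $a-\omega_\ell$ is an odd multiple of $\delta_{\ell,k}$. So each time in $\omega_\ell+m_\ell\mathbb Z$ is a zero of exactly one of $G_{\ell,0},\dots,G_{\ell,n-1}$. We call these times the *ticks* of chain $\ell$. Since $m$ is odd, the positive ticks are
$$\Delta,\ 1,\ 1+\Delta,\ 2,\ \dots,\ \tau^\star+1 .$$
Each belongs to exactly one chain, and consecutive ticks belong to different chains.

A *phase* is an open interval between consecutive ticks, including $(0,\Delta)$. In a phase, $G_{\ell,k-1}$ has a constant sign $\sigma_k$, and $G_{\ell,k}$ has slope $s_k=\sigma_1\cdots\sigma_k$. We omit $\ell$ when it is clear.

The function $G_{v,n}(a)$ is the distance from $a$ to $2v+2m\mathbb Z$. It has *troughs* at $2h$ and *crests* at $2h+m$, for $h\equiv v$. Cell $v$ is *rising* or *falling* according to the slope of $G_{v,n}$. It is *on* in the phases inside $(2h,\,2h+m+\Delta)$ for each $h\equiv v$ with $\beta_h=1$, and *off* in all other phases.

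**Objective.** The vector $\xi$ consists of the variables
$$a,\quad e_\ell,\quad g_{\ell,k}\ (1\le k\le n),\quad u_v,\quad \nu,\quad o,\quad \zeta_1,\ \zeta_2 .$$
Write $g_{\ell,0}=a-e_\ell-\omega_\ell$ and $S_v=Kg_{v,n}+c-KT^2\sum_{\ell\ne v}e_\ell$. Let
$$Q=\frac{(a-A)^2}{2}+\frac{T^2}{2}\sum_\ell e_\ell^2+\sum_{\ell,k}\frac{(g_{\ell,k}+C_k)^2}{2T^{2k}}+\frac\kappa2\sum_v(u_v-S_v)^2+\frac{\kappa c}{2}\sum_{\text{edges }vv'}(u_v+u_{v'})^2 .$$
The *walls* $R_i$ are the following affine functions.

| Wall | Function |
|---|---|
| Fold walls $R^\pm_{\ell,k}$ | $\pm g_{\ell,k-1}-\delta_{\ell,k}-g_{\ell,k}$, with an extra term $-\nu$ in $R^-_{\ell,1}$ |
| Bottom of cell $v$ | $-u_v$ |
| Top of cell $v$ | $u_v-g_{v,n}-\Delta$ |
| Latch | $-\nu$ |
| Cap | $u_{v^\star}-2m$ |
| Ratchet | $u_{v^\star}-2-4m(g_{v^\star,1}+\delta_{v^\star,1})-o-\nu/M^2$ |

Fix any numbers $\chi_i\in[\frac12,\frac32]$ and any function $\psi(\nu)=-\alpha\nu+\alpha'\nu^2$ with $0\le\alpha,\alpha'\le1/M$. Wall $i$ has *residual* $r_i=R_i+\chi_i\zeta_1$, and it is *active* if $r_i>0$. The objective is
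$$F(\xi)=Q+\psi(\nu)+\frac M4(\zeta_1^2+\zeta_2^2)+\frac M2\sum_i(r_i)_+^2 .\tag{2}$$

Informally, $a$ is the time and $g_{\ell,k}$ follows $G_{\ell,k}(a)$. The variable $e_\ell$ signals a tick of chain $\ell$, the variable $u_v$ stores a bit, and $o$ records the answer. The variables $\nu,\zeta_1,\zeta_2$ are there for the conversion to a data set.

**Intended active sets.** In a phase, $R^{\sigma_k}_{\ell,k}$ is the *current* wall of level $k$, and we call $s_k$ its slope. The *assigned* wall of a cell is its top if the cell is on, and its bottom otherwise. Its *forward* wall is its top if it is rising, and its bottom otherwise. Let $W$ consist of the latch, the current walls and the assigned walls.

Suppose the phase ends at $\tau$, where $G_{\ell,k-1}(\tau)=0$. Then $s_k=-1$. We call the current wall of this level the *retiring* wall of $\tau$, and the other wall of this level the *blocking* wall of $\tau$. In the next phase the blocking wall is current, and the other current walls are unchanged. Let $J_\tau$ be $W$ together with the blocking wall.

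The *nominal point* of $\tau$ has $a=\tau$, $g=G(\tau)$ and $e=\nu=\zeta=0$, and makes every assigned wall zero. There the walls of $J_\tau$ vanish, and all other walls except the ratchet are at most $-\Delta$.

## 3 Analysis of the Algorithm

In this section we run Newton's method on $F$. Now $q_I$ denotes (2) with the last sum replaced by $\sum_{i\in I}r_i^2$. Facts (N1) and (N2) hold as before. The *force* on a wall $i\in I$ is $\mu_i=Mr_i$, and $\mu_i=0$ for $i\notin I$.

Only the ratchet involves $o$, so it does not affect the other coordinates of a target. If it is inactive, a step leaves $o$ unchanged. If it is active, its residual at the target is zero, and a step multiplies its residual by $1-t$. We omit the ratchet when listing active sets and forces.

### 3.1 Newton targets

We use the following bound throughout.

**(B)** Suppose that $F(\xi)\le A^2$ and $|\nu|\le1$, or that $q_I(\xi)\le A^2$ and $I$ contains the latch. Then the terms other than $\psi$ have sum $\Sigma\le A^2+1$. In the second case this follows from $|\nu|\le5\sqrt{\Sigma/M}$, which also shows that $q_I\ge-1$. Hence $a=O(1)$ and $e_\ell,\zeta_j=O(1/T)$. In the first case $r_i\le O(1/T)$ for every wall. In the second case $\nu$ and the residuals of $I$ are $O(1/T)$ in absolute value.

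Let $I\subseteq J_\tau$ contain the latch. Comparison with the nominal point gives
$$\min q_I\le\tfrac12(A-\tau)^2+O(1/T)\le A^2,\tag{3}$$
so (B) applies at the target. Write $\hat u_v=S_v-c\sum_{v'\sim v}(u_v+u_{v'})$ and $P_{\ell,k}=\mu^+_{\ell,k}-\mu^-_{\ell,k}$. Stationarity at the target gives
$$\mu_{\mathrm{top}(v)}-\mu_{\mathrm{bottom}(v)}=\kappa(\hat u_v-u_v),\tag{4}$$
$$\mu^+_{\ell,k}+\mu^-_{\ell,k}=T^{-2k}(g_{\ell,k}+C_k)+P_{\ell,k+1},\tag{5}$$
$$T^2e_\ell=P_{\ell,1}+O(1/T),\qquad A-a=\sum_\ell P_{\ell,1},\qquad \mu_{\mathrm{latch}}=-\sum_\ell\mu^-_{\ell,1}+O(1/T).\tag{6}$$
In (5), the term $P_{\ell,n+1}$ stands for the contribution of the cells. By (B), both $\kappa(u_v-S_v)$ and the right side of (4) are $O(\sqrt\kappa)$. Since $I$ contains at most one wall of each cell, we get $P_{\ell,n+1}=O(T^{-2n-3})$. The same bound gives the first error term in (6).

We begin with the targets inside a phase.

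**Lemma 1.** *Let $(\tau,\tau')$ be a phase with $\tau\ge\Delta$. Let $I\subseteq W$ contain the latch and every current wall of slope $+1$. At the target of $I$:*

*(a) $a=A+O(1/T)$, and every $T^2e_\ell$ and every force is $O(1/T)$.*

*(b) $s_k(g_{\ell,k}-G_{\ell,k}(\tau))\ge A/2$ for all $\ell$ and $k\ge0$. Every current wall has positive residual, which is at least $A$ if the wall is not in $I$. The retiring wall of $\tau$ has negative residual, and the blocking wall of $\tau'$ has residual at least $A/2$.*

*(c) If a cell has no wall in $I$, then its forward wall has residual at least $KA/4$ and its other wall has negative residual. A cell wall in $I$ has positive force if it is forward, and force at least $-6\kappa KnA$ otherwise. Every falling cell has $u_v\le1$.*

*Proof.* Fix a chain and let $\Gamma=\max_k|g_k|$. Each level has at most one wall in $I$, so (5) gives $P_k=O((\Gamma+1)T^{-2k})$ by downward induction. If level $k$ has no wall in $I$, then (5) gives $g_k=-C_k+O((\Gamma+1)/T^2)$. Otherwise (B) gives $g_k=\sigma_kg_{k-1}-\delta_k+O(1/T)$. Hence $\Gamma=O(1)+O(\Gamma/T^2)$, so $\Gamma=O(1)$. Part (a) follows from (4)–(6).

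We have $|g_0|\le C_0$. By induction $|g_k|\le C_k+O(1/T)$, and $|g_k|\le C_k-A$ at each level with a wall in $I$. By (5), such a wall has positive force. A current wall outside $I$ has residual at least $C_k-C_{k-1}-\delta_k-O(1/T)\ge A$.

Let $E_k=s_k(g_k-G_k(\tau))$. Then $E_0=A-\tau+O(1/T)$. If level $k$ has a wall in $I$, then $E_k=E_{k-1}+O(1/T)$. Otherwise $s_k=-1$ and $E_k=C_k+G_k(\tau)+O(1/T)$. Thus $E_k\ge A/2$. The wall of level $k$ that is not current has residual
$$-2|G_{k-1}(\tau)|-s_k(E_{k-1}+E_k)+O(1/T).$$
For the retiring wall of $\tau$ we have $s_k=+1$. For the blocking wall of $\tau'$ we have $s_k=-1$ and $|G_{k-1}(\tau)|\le1$. This proves (b).

For (c), let $s$ be the slope of $G_{v,n}$. We have shown that $A/3\le s\,g_{v,n}\le4nA$ and $|S_v-Kg_{v,n}|\le1$. A cell with a wall in $I$ has $|u_v|\le|g_{v,n}|+1$. Any other cell has $u_v=\hat u_v$ by (4). So $U=\max_v|u_v|$ satisfies $U\le5KnA+2cmU$. It follows that $U\le10KnA$ and $|\hat u_v-S_v|\le KA/20$. Therefore
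$$s\,\hat u_v\ge|g_{v,n}|+1+KA/4,\qquad |\hat u_v-u_v|\le6KnA .$$
Each wall of the cell has zero residual at a value of $u_v$ with absolute value at most $|g_{v,n}|+1$. Together with (4), this gives (c). ∎

The next lemma shows that the target at a trough evaluates one gate of (1).

**Lemma 2.** *Let $\tau\ge\Delta$ be a tick of chain $\ell$, with blocking wall at level $k$, and put $\Phi=A-\tau$. Apart from $o$, the target of $J_\tau$ is within $O(1/T)$ of the nominal point. There all forces are $O(1)$, and:*

*(a) $T^2e_\ell=\Phi+O(1/T)$, and $T^2e_{\ell'}=O(1/T)$ for $\ell'\ne\ell$.*

*(b) Up to $O(1/T)$, the blocking wall has force $\Phi/2$, the retiring wall has force $-\Phi/2$, and the wall of chain $\ell$ at level $k'<k$ has force $s_{k'}\Phi$. The other fold walls of $J_\tau$ have force in $[T^{-2n},1]$. The latch has force in $[A/3,2A]$.*

*(c) If $v\ne\ell$, then $\hat u_v-u_v\le-KA/2$. If $\tau$ is a crest of $v$, then $\hat u_v-u_v\ge2$. If $\tau=2h$ is a trough of $v$, then $\hat u_v-u_v\ge2c/3$ when $\beta_h=1$, and $\hat u_v-u_v\le-2c/3$ when $\beta_h=0$.*

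*Proof.* By (B), the walls of $J_\tau$ vanish up to $O(1/T)$. The current walls determine $g$ from $a$, the blocking wall then determines $a$, and the assigned walls determine $u$. This locates the target, and shows that $g_{\ell',k'}+C_{k'}\ge A$ at every level.

Consider a level $k'$ of another chain, or a level $k'>k$ of chain $\ell$. Downward induction in (5) shows that its force is $O(T^{-2k'})$ and at least $T^{-2k'}$. Then (6) gives $P_{\ell,1}=\Phi+O(1/T)$, and (a) follows.

For $k'<k$, the wall of chain $\ell$ has force $\sigma_{k'}P_{k'}$, which equals $P_{k'+1}+O(1/T)$ by (5). So this force is $s_{k'}\Phi+O(1/T)$. At level $k$, the retiring force minus the blocking force is $\sigma_kP_k=-\Phi+O(1/T)$, and their sum is $O(1/T)$. Since $\tau\le\omega_\ell$, the wall $R^-_{\ell,1}$ is current and has slope $-1$. Its force is $-\Phi$ or $-\Phi/2$ up to $O(1/T)$, and (6) gives the force on the latch.

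If $v\ne\ell$, then $S_v\le Km+1-K\Phi$, and all cells have $u_{v'}\ge-O(1/T)$. At a crest, $S_v\ge Km-1$, and all cells have $u_{v'}\le m+1$. These bounds give the first two claims of (c).

At a trough $2h$, cell $v$ is off, so
$$\hat u_v-u_v=c-c\sum_{v'\sim v}u_{v'}+O(1/T).$$
A neighbor $v-j$ with $j\in D_v$ had its last trough $2j\le m-1$ time units earlier. It is therefore on exactly when $\beta_{h-j}=1$, and then $u_{v-j}\ge2$. Any other neighbor has the form $v+j$ with $j\le(m-1)/2$. Its last trough was $2(m-j)\ge m+1$ time units earlier, so it is off. The claim now follows from (1). ∎

### 3.2 The iterates follow the recurrence

We say that an iterate is *at tick $\tau$* if its active set is $J_\tau$. For exact line search we also require that $F\le A^2$, that all forces are at most $3A^2$, and that $T^2|e_\ell|\le1$ for the chain $\ell$ of $\tau$. These conditions have explicit constants, so errors do not accumulate from tick to tick.

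**Lemma 3.** *Suppose that an iterate is at tick $\tau$, and that the ratchet is either active or has residual at most $-\Delta$ at the target. Then the step has $1\le t\le1+O(T^2/M)$. At the next iterate $F\le\frac12(A-\tau)^2+O(1/T)$. Its coordinates, and the values $Mr_i$ for $i\in J_\tau$, are within $O(\kappa/T^2)$ of those at the target.*

*Proof.* By Lemma 2, no new wall is active at the target. So (3) bounds $F$ there, and backtracking takes $t=1$ by (N2).

For exact line search let $\phi(t)=F(\xi+td)$. Let $\mu_i$ and $\bar\mu_i$ be the forces at the iterate and at the target. Then
$$\phi'(1)=-\frac1M\sum_{i\in J_\tau:\ \bar\mu_i<0}\bar\mu_i(\bar\mu_i-\mu_i),$$
which is negative and $O(1/M)$. By Lemma 2(a), the $e_\ell$ coordinate of $d$ is at least $T^{-2}$, so $\phi$ is $T^{-2}$-strongly convex. Hence $0\le t-1=O(T^2/M)=O(\kappa/T^2)$. Finally $\bar\mu_i-\mu_i=O(1)$, and $d=O(1/T)$ by (B). ∎

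**Lemma 4.** *Under the hypotheses of Lemma 3, let $\tau'$ be the next tick. Some later iterate is at tick $\tau'$. After the step of Lemma 3 and up to that iterate, every step has $t<1$, every target is covered by Lemma 1, and every iterate has*
$$g=G(a)+O(1/T),\qquad \tau-O(1/T)\le a\le\tau'+O(1/T).$$

*Proof.* Let $\xi^0$ be the iterate produced by Lemma 3. Let $L=\tau'-\tau$, and let $W$ belong to the phase $(\tau,\tau')$. The active walls at $\xi^0$ are those with positive force in Lemma 2. They include the latch and all current walls of slope $+1$, and they exclude the retiring wall of $\tau$.

For each cell, the unassigned wall is inactive at $\xi^0$, and the assigned wall has one of two properties.

* **(F)** It is forward, and its residual is at least $-KL/8$.
* **(H)** It is active, with force at least $30\kappa KnL$.

Table 2 verifies this using (4) and Lemma 2(c). The gap is minus the residual of the assigned wall.

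| Tick $\tau$ | Cell before | Result of the step | Next phase | Property |
|---|---|---|---|---|
| Of another chain | off | bottom force $\ge\kappa KA/4$ | off | (H) |
| Of another chain, not $\Delta$ after a crest | on | top released | on, rising | (F), gap $O(1/T)$ |
| $\Delta$ after a crest | on | top released | off, falling, $L=1-\Delta$ | (F), gap $\le m+1$ |
| Trough, $\beta_h=1$ | off | bottom released | on, rising, $L=\Delta$ | (F), gap $\le2\Delta$ |
| Trough, $\beta_h=0$ | off | bottom force $\ge\kappa c/2$ | off, $L=\Delta$ | (H) |
| Crest | on | top force $\ge\kappa$ | on, $L=\Delta$ | (H) |
| Crest | off | bottom released | off, falling | (F), gap $O(1/T)$ |

Table 2: State of a cell after the step at a tick.

We show by induction that the active set only grows, and that it stays inside $W$ until it becomes $J_{\tau'}$. Suppose that the present active set $I$ lies in $W$ and contains the earlier ones. Lemma 1 applies. At the target, the blocking wall of $\tau'$ makes $F>A^2$, so $t<1$ by convexity. The next iterate is therefore
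$$\xi^+=\theta\xi^0+(1-\theta)\tilde\xi,$$
where $\theta$ is the product of the factors $1-t$ since $\xi^0$, and $\tilde\xi$ is a convex combination of the targets since $\xi^0$. In particular $\nu=O(1/T)$, so (B) applies at $\xi^+$.

**Fold walls.** Each current wall has residual $O(1/T)$ at $\xi^0$ and positive residual at every target. So it stays active once it is active, and by (B) its residual at $\xi^+$ is $O(1/T)$. Thus $g$ is within $O(1/T)$ of the affine extension of $G$ from this phase, evaluated at $a$. The blocking wall of $\tau'$ then has residual $2(a-\tau')+O(1/T)$, and (B) gives
$$a=\tau+(1-\theta)(A-\tau)+O(1/T)\le\tau'+O(1/T).\tag{7}$$
Hence $1-\theta\le2L/A$. The retiring wall of $\tau$ stays inactive by Lemma 1(b). Every remaining fold wall has residual $-2|G_{k-1}(a)|+O(1/T)\le-\Delta$.

**Other walls.** A wall with property (H) has force at least
$$30\theta\kappa KnL-6(1-\theta)\kappa KnA\ge3\kappa KnL>0 .$$
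The latch has force at least $\theta A/4-1>0$. A wall with property (F) has positive residual at every target, so it stays active once it is active. Until then, the other wall of its cell stays inactive by Lemma 1(c). The two walls of a cell cannot both be active, because their residuals sum to at most $-\Delta+O(1/T)$. The cap is inactive because $u_{v^\star}\le m+1$.

**End of the phase.** Suppose that the blocking wall is active at $\xi^+$. Then (7) gives $(1-\theta)A\ge L-O(1/T)$. A wall with property (F) that has been inactive so far now has residual at least $-KL/8+(1-\theta)KA/4>0$. A current wall that has been inactive so far has residual at least $(1-\theta)A-O(1/T)>0$. So the active set is exactly $J_{\tau'}$. This happens after finitely many steps, by (N1) and $\theta\ge1/2$.

**Conditions for exact line search.** The ticks $\tau$ and $\tau'$ belong to different chains. So for the chain $\ell'$ of $\tau'$, we have $T^2e_{\ell'}=O(1/T)$ at $\xi^0$ and at every target, and hence at $\xi^+$.

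The forces at $\xi^0$ and at the targets are below $3A^2$, so a wall that is already active keeps this bound. No wall leaves during a step, so the line search condition is
$$\sum_{i\text{ entering}}Mr_i(\xi^+)\,(\nabla r_i\cdot d)=(1-t)\,d^\top H_Id\le2(A^2+1).$$
All terms on the left are positive, including that of the ratchet if it enters. Every other entering wall has $\nabla r_i\cdot d\ge1$ by Lemma 1, so its force is at most $3A^2$. ∎

The following theorem says that the variable $o$ ends up holding the answer.

**Theorem 1.** *Start Newton's method on $F$ at tick $\Delta$, with the ratchet inactive and $|o+1|\le1/2$. Then the iterates visit every tick. After the step at tick $\tau^\star+1$ we have*
$$F\le\tfrac12(A-\tau^\star-1)^2+O(1/T).\tag{8}$$
*If $\beta_N=1$, then $o\ge2$ at that point. If $\beta_N=0$, then the ratchet has never been active and $o$ has not changed.*

*Proof.* We use induction over the ticks. The base case is the hypothesis. The induction step is Lemmas 3 and 4, provided we check their condition on the ratchet.

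At the iterates and tick targets in those lemmas, the ratchet has residual
$$u_{v^\star}-2-4m|a-\tau^\star|-o+O(1/T),\tag{9}$$
and $u_{v^\star}\le m+1$. When $o\ge-3/2$ and $|a-\tau^\star|\ge1/2$, this is below $-1$. So only the ticks $\tau^\star$ and $\tau^\star+\Delta$, and the three phases next to them, need attention.

If $\beta_N=0$, then cell $v^\star$ is off in these phases. Its bottom wall is either active, or forward with gap $O(1/T)$. So $u_{v^\star}=O(1/T)$, and (9) is below $-1/4$.

If $\beta_N=1$, then $u_{v^\star}=m+\Delta+O(1/T)$ at tick $\tau^\star$. By (B) and (9), the variable $o$ has moved during the preceding phase, so the ratchet became active in that phase. Those steps have $t<1$, so it is still active. The step at $\tau^\star$ has $t\ge1$. It leaves the ratchet inactive, with $o=m-2+\Delta+O(1/T)\ge2$.

In the next two phases the cell is falling, and level 1 of its chain has slope $+1$. By Lemma 1, every target there has $u_{v^\star}\le1$ and $g_{v^\star,1}+\delta_{v^\star,1}\ge0$, so the ratchet stays inactive. At the target of tick $\tau^\star+\Delta$, the residual (9) equals $-(4m+1)\Delta+O(1/T)\le-\Delta$, as required. ∎

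## 4 Hardness Results

### 4.1 The returned separator is PSPACE-hard to predict

We now turn $F$ into a data set. Let $\varepsilon=M^{-C'}$ for a sufficiently large absolute integer $C'$. We write $O^*(X)$ for a quantity bounded by $X$ times a fixed power of $M$, independent of $C'$.

**Weights.** Let $\pi=(a,e,g,u)$, and let $\pi^\circ$ minimize $Q$. Then
$$Q=\min Q+\tfrac12\|B(\pi-\pi^\circ)\|^2+\tfrac12\|B'(\pi-\pi^\circ)\|^2,$$
where $B'$ comes from the sum over edges and $B$ from the other terms. Both matrices are rational, $B$ is triangular and invertible, and $\pi^\circ,B^{-1}=O^*(1)$. The weight vector is $w=(b_1,b_2,w',w_\nu,w_o)$, where
$$b_j=\frac{1-\varepsilon\zeta_j}{2},\qquad w'=\frac{\varepsilon}{\sqrt M}B(\pi-\pi^\circ),\qquad w_\nu=\frac{\varepsilon\nu}{M},\qquad w_o=\frac{\varepsilon o}{M}.$$

**Examples.** We specify each example by its margin, which is a linear function of $w$. The labels are arbitrary, with $x_i=y_iz_i$.

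1. For each wall, let $R_i^\circ$ be its value at $\pi=\pi^\circ$, $\nu=o=0$, and put $\chi_i=1-\varepsilon R_i^\circ$. Add an example with margin $2\chi_ib_1-\varepsilon(R_i-R_i^\circ)$. This margin equals $1-\varepsilon r_i$.
2. Add two *pins*, with margins $b_1$ and $b_2$.
3. Let $l$ range over $b_1$, $b_2$, the coordinates of $w'$, and the coordinates of $B'B^{-1}w'$. For each $l$ add a *gadget* of four examples, two with margin $\varepsilon^6\nu+l/2$ and two with margin $\varepsilon^6\nu-l/2$.

Let $p$ be the number of these examples and $p_0$ the number of gadgets. All features are $O^*(1)$. A gadget whose examples are all active has loss $2(1-\varepsilon^6\nu)^2+l^2/2$. So wherever the pins and gadgets are active, the loss with $\lambda=0$ is
$$f=2p_0+\frac12+\frac{\varepsilon^2}{M}\,(F-\min Q),\qquad\text{with }\ \psi(\nu)=Mp_0(-4\varepsilon^4\nu+2\varepsilon^{10}\nu^2).\tag{10}$$

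**Start example.** One more example steers the first step. Let $\xi^1$ have $e=0$, $o=-1$ and $\zeta_1=-\frac2M\sum_{i\in J_\Delta}\chi_i$. Choose $\nu,g,a,u$ so that $r_i=1/M$ for all $i\in J_\Delta$. As in Lemma 2, these equations have a unique solution, which is near the nominal point. The active set there is $J_\Delta$, the ratchet is inactive, and $\partial F/\partial\zeta_1=0$.

Let $w^1$ be the corresponding weight vector, with $b_2=1/2$ for exact line search and $b_2=1/4$ for backtracking. Let $w^\dagger$ be $w^1$ with $b_2=1/2$.

Put $\Sigma_1=\sum_iz_i\cdot w^1$ and $\Sigma_2=\sum_i(z_i\cdot w^1)^2$. Then $\Sigma_1-\Sigma_2=b_2(1-2b_2)+O^*(\varepsilon)$. For exact line search let $k_0=1$. For backtracking let $k_0$ be a rational number within $\varepsilon^3$ of the positive root of $k_0+k_0^2=\Sigma_1-\Sigma_2$. Define
$$\rho=\frac{\Sigma_1-k_0}{\Sigma_2+k_0^2},\qquad \eta=k_0\rho,\qquad z_0=\frac1\eta\sum_{i=1}^p(1-\rho\,z_i\cdot w^1)\,z_i ,$$
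and add $z_0$ to the data.

**Lemma 5.** *The example $z_0$ has norm $O^*(1)$ and margin at least 2 at $w^\dagger$. The derivative of its margin with respect to $\nu$ is at least $\varepsilon^2/M$. The first step of Algorithm 1 leads to a point where $z_0$ is inactive and the hypotheses of Theorem 1 hold.*

*Proof.* The definitions give $\rho\Sigma_1-\rho^2\Sigma_2=\eta+\eta^2$, so $z_0\cdot\rho w^1=1+\eta$. All examples are active at zero. The gradient of the corresponding quadratic at $\rho w^1$ is
$$\eta z_0-\sum_{i\ge1}(1-\rho z_i\cdot w^1)z_i=0 .$$
The examples span the weight space, so the first target is $\rho w^1$.

For exact line search we have $1/2\le\rho=\eta\le1-1/p$. So $z_0\cdot w^1=(1+\rho)/\rho\ge2$, and every coefficient in the definition of $z_0$ is at least $1/(2p)$. All margins are nondecreasing in $\nu$, and the margin of the latch has derivative $\varepsilon$. This gives the claimed derivative.

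In this case both $\zeta$ derivatives of $F$ vanish at $w^1$, so $w^1\cdot\nabla f(w^1)=O^*(\varepsilon^2)$. The function $t\mapsto f(tw^1)$ is convex, and near $t=1$ it is $\frac12$-strongly convex because of the terms in $b_2$. The line search therefore stops at $(1+O^*(\varepsilon^2))w^1$. This changes $\xi^1$ by $O^*(\varepsilon)$, so the new iterate is at tick $\Delta$.

For backtracking, (N2) gives the iterate $\rho w^1$, with $\rho=1+O^*(\varepsilon^3)$. It is at tick $\Delta$, and $z_0$ has margin $1+\eta$ there. We have $\eta+\eta^2=1/8+O^*(\varepsilon)$, and the $b_2$ coordinate of $z_0$ is $1/(2\eta)+O^*(\varepsilon)$. Hence $z_0\cdot w^\dagger=2+2\eta+O^*(\varepsilon)\ge2$.

In this case wall $i$ has coefficient $\varepsilon r_i(\xi^1)+O^*(\varepsilon^3)$ in $\eta z_0$. So the latch and the $m+1$ walls $R^-_{\ell,1}$ each contribute $\varepsilon^2/M+O^*(\varepsilon^4)$ to the $\nu$ derivative of $\eta z_0\cdot w$. The ratchet contributes $O(\varepsilon^2/M^2)$, and the gadgets contribute positive amounts. Since $\eta<1$, the claim follows. ∎

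We do not track the iterates after the last tick. The next lemma shows that the decrease of the loss is enough to protect the answer.

**Lemma 6.** *Let $w^{\mathrm{end}}$ be the iterate in (8). Suppose that $f(w)\le f(w^{\mathrm{end}})$ and $w_o=w_o^{\mathrm{end}}$. Then the ratchet and $z_0$ are inactive at $w$.*

*Proof.* Suppose first that $\nu\ge\varepsilon^{-3}$. Each gadget has loss at most $p$, so $|l|\le2(\sqrt p+\varepsilon^6\nu)$. Thus all weights other than $w_\nu$ are $O^*(\varepsilon^3\nu)$. The margins of the ratchet and of $z_0$ have $\nu$ derivative at least $\varepsilon^2/M$. Both margins are therefore at least $\varepsilon^2\nu/M-O^*(\varepsilon^3\nu)>1$.

Now suppose that $\nu<\varepsilon^{-3}$. The loss of a gadget is nonincreasing in $\nu$ and nondecreasing in $|l|$. So it is at least $2-4\varepsilon^3+\min(l^2,1)/2$. Together with its pin, the gadget of $b_j$ has loss at least $2-4\varepsilon^3+1/4$. Since $f(w)\le2p_0+\frac12+O^*(\varepsilon^2)$, every gadget has $|l|\le1$.

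Comparing with (10) now shows that $F-\psi$ satisfies the bound (8). All terms of $F-\psi$ are nonnegative. So $a\ge\tau^\star+1-O(1/T)$, the variables $e,\zeta$ are $O(1/T)$, and every residual is at most $O(1/T)$. The latch, the cap and $R^+_{v^\star,1}$ then give
$$\nu\ge-O(1/T),\qquad u_{v^\star}\le2m+O(1/T),\qquad g_{v^\star,1}+\delta_{v^\star,1}\ge1-O(1/T).$$
Since $o\ge-3/2$, the ratchet is inactive. Also $Q\le A^2$, so all weights other than $w_\nu$ are within $O^*(\varepsilon)$ of $w^\dagger$. By Lemma 5, the margin of $z_0$ is at least $2-O^*(\varepsilon)>1$. ∎

We can now state the main result.

**Theorem 2.** *Let $\lambda=0$ and fix either line search. From an instance of (1) one can compute, in polynomial time, a linearly separable rational data set with the following property. At every iterate of Algorithm 1 that separates the data, the last weight is positive if $\beta_N=1$ and negative if $\beta_N=0$. Hence it is PSPACE-hard to decide which label the returned separator gives to a test point.*

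*Proof.* There are polynomially many examples, and all numbers in the construction have polynomial length. To see that the data are separable, take $b_1=b_2=1$, $w'=0$, $o=0$ and $\nu$ large. Then the walls, pins and gadgets have positive margin, and so does $z_0$ by Lemma 5.

The first step leads to the starting point of Theorem 1. All later iterates and targets in that theorem have coordinates $O(1)$, so their weights are within $O^*(\varepsilon)$ of $w^\dagger$. Near these points and the starting point, the pins and gadgets are active, $z_0$ is inactive, and (10) holds.

Newton targets and both line searches are invariant under affine changes of variables. The only possible null direction of the Hessian is the $o$ axis, and both parametrizations leave $o$ fixed in that case. A local minimizer along a ray is a global one, by convexity. So Algorithm 1 follows Theorem 1 until $w^{\mathrm{end}}$. None of these iterates separates the data, because the gadget of $b_1$ contains an example with negative margin.

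Only the ratchet and $z_0$ involve $w_o$. By Lemma 6 and induction, they are inactive at every iterate from $w^{\mathrm{end}}$ on, and $w_o$ never changes again. By Theorem 1, we have $w_o\ge2\varepsilon/M$ if $\beta_N=1$, and $w_o\le-\varepsilon/(2M)$ otherwise. Separating iterates exist by (N3). The test point is the last coordinate vector. ∎

### 4.2 Consequences for implicit bias, ranking and regularization

**Corollary.** *Unless P = PSPACE, no algorithm approximates the separator returned by Newton's method to within $2^{-j}$ in time polynomial in $j$ and the size of the data. In particular, that separator is not the solution of an efficiently solvable optimization problem that can be built from the data in polynomial time. The same holds with an intercept, and for the all pairs squared hinge loss.*

*Proof.* Polynomially many bits of accuracy determine the sign of $w_o$. For an intercept, use both $(z_i,+1)$ and $(-z_i,-1)$ as examples. By symmetry the intercept remains zero, and the other weights follow the same iterates. For the all pairs loss, take the $z_i$ as positive examples and the origin as the only negative example. The loss is then $f$. ∎

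With $\lambda>0$ the minimizer is unique and can be computed in polynomial time. The path to it remains hard to predict.

**Theorem 3.** *Let $\lambda=1$ and fix either line search. It is PSPACE-hard to decide whether a given example is active at some iterate of Algorithm 1 after the initial one.*

*Proof.* Repeat the construction with three changes. Replace $o$ by the constant $-1$, delete the terms $\varepsilon^6\nu$ from the gadgets, and add a gadget for $w_\nu$. Then (10) holds with $\psi(\nu)=\nu^2/(2M)$.

Every coordinate of $w$ now has a gadget. On the cube $\|w\|_\infty<2$, these gadgets sum to $\frac12\|w\|^2$ plus a constant. The cube contains zero and the first target. From the second step on, (10) and the decrease of the loss keep all iterates and targets within $O^*(\varepsilon)$ of $w^\dagger$, where $z_0$ is inactive. So after computing $z_0$, we can replace these gadgets by the regularizer without changing the iterates.

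The first step is as in Lemma 5. The iterates then agree with those of Theorem 1 until the ratchet first becomes active, which happens if $\beta_N=1$. If $\beta_N=0$, the ratchet is inactive up to (8). It stays inactive afterwards by the second part of the proof of Lemma 6, which now applies for every $\nu$. ∎

## 5 Discussion and conclusions

A separator of linearly separable data can be found in polynomial time by linear programming. We have shown that finding the particular separator chosen by Newton's method is PSPACE-hard. Thus a linear model, a convex loss and a descent method are not enough to guarantee an efficiently computable implicit bias. Since each tick takes at least one iteration, the construction also shows that the finite termination theorems cannot be improved to polynomial bounds.

These are worst case results, for exact arithmetic and exact solutions of the least squares subproblems. The data sets are exponentially ill-conditioned, so they do not conflict with the small iteration counts seen in practice. We prove hardness only. The iterates may have exponentially long binary expansions, and we do not know whether the prediction problem lies in PSPACE.

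Several questions remain open. Our memory relies on a full step removing examples from the active set, so the proof does not cover the logistic loss, trust region methods or truncated conjugate gradient steps. It would also be useful to find conditions on the data under which the output of Newton's method has a simple description.
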